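\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.4in,top=1in,right=1.4in,bottom=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ev}{\mathcal{E}}

\begin{document}
\title{Bulk Johnson-Lindenstrauss Lemmas\\ with the Optimal Dimension for Every Dataset}
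\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a finite set $X\subset\R^D$, how many rows does a random matrix need in order to
preserve all but a fraction of the pairwise distances, within $(1\pm\epsilon)$ and with
probability $1-\delta$? Casey gave a sufficient number in terms of the stable ranks of
batches of difference vectors. We answer the question for every dataset, up to absolute
constants in the dimension and in the fraction. Let
$k_*=\epsilon^{-2}(w^2+\log(1/\delta)/\rho)$. Here $w\leq\sqrt{2\log(2/\eta)}$ is a
Gaussian width of the unit difference vectors, with the maximum replaced by the upper
$\eta$-quantile, and $\rho$ is the least stable rank, after optimal reweighting, of a set
holding more than a fraction $\eta$ of them. A matrix with i.i.d.\ zero-mean
unit-variance sub-gaussian entries and $O(k_*)$ rows distorts at most a fraction $2\eta$
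of the distances. For small $\epsilon,\eta,\delta$, distorting at most a fraction $\eta/2$
takes $\Omega(k_*)$ rows, both for Gaussian matrices and for any random linear map that
works on every isometric copy of $X$ in a sufficiently large ambient space. The upper
bound contains Casey's bound and Gordon's bound. In the Gaussian case, we also give an
explicit, dimension-free tail estimate governed by the large deviation rate. For i.i.d.\
samples, the $\log N$ and $\log D$ terms in the known target dimension disappear.
\end{abstract}

\begin{itemize}
\item MSC: primary 68Q87, 60B20; secondary 60F10, 60G15, 62G30
\item keywords: dimension reduction, Johnson-Lindenstrauss lemma, stable rank, Gaussian
width, order statistics, information projection, lower bounds
\end{itemize}

\section{Introduction}
Let $X\subset\R^D$ have $N$ points, and let $Z$ be a $k\times D$ matrix with i.i.d.\
zero-mean unit-variance sub-gaussian entries. In its modern form, the
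Johnson-Lindenstrauss lemma~\cite{JL} says that with probability $1-\delta$, every pair
$x,x'\in X$ satisfies
\begin{equation}\label{eqn:JL}
(1-\epsilon)\norm{x-x'}_2\leq k^{-1/2}\norm{Z(x-x')}_2\leq(1+\epsilon)\norm{x-x'}_2
\tag{JL}
\end{equation}
once $k\gtrsim\epsilon^{-2}\log(N/\delta)$. For worst-case datasets and maps chosen with
knowledge of the data, the best dimension is now known: Jain~\cite{Jain} has matched the
lower bounds of Larsen and Nelson~\cite{LN} and Alon and Klartag~\cite{AK}. A particular
dataset may need far fewer dimensions. By work of Gordon~\cite{Gordon}, extended to
sub-gaussian matrices in~\cite{KM,LMPV}, the term $\log N$ may be replaced by the squared
Gaussian width of the unit difference vectors.

The \emph{bulk} problem lets~\eqref{eqn:JL} fail on a small fraction of the pairs.
Markov's inequality shows that $k\gtrsim\epsilon^{-2}\log(1/(\eta\delta))$ keeps this
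fraction below $\eta$, and worst-case bounds for related averaged notions of distortion
appear in~\cite{BFN,BFL}. These estimates ignore the geometry of $X$.
Casey~\cite{Casey} showed that high confidence becomes cheaper when the difference vectors
point in many directions. Partition them into batches of size at least $M$, with $\eta M$
an integer, and let $R$ be the least stable rank of $\eta M$ vectors from a common batch.
The main theorem for general datasets~\cite[theorem~2.0.6]{Casey} bounds the distorted
fraction by $2\eta$, after a slight rescaling of $Z$, when
\begin{equation}\label{eqn:Casey}
k\gtrsim\frac1{\epsilon^2}\left(\log(2e/\eta)\frac{\eta M}{R}
+\frac{\log(N^2/(M\delta))}{R}\right).
\end{equation}
Note $\eta M/R\geq1$. The partition is left to the user, and no lower bound is given.

What, then, is the right target dimension for a given dataset? We show it is
\begin{equation}\label{eqn:kStar}
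k_*(\epsilon,\eta,\delta):=\frac1{\epsilon^2}
\left(w(\eta)^2+\frac{\log(1/\delta)}{\rho(\epsilon,\eta)}\right),
\end{equation}
with the \emph{bulk width} $w$ and the \emph{bulk stable rank} $\rho$ defined in
section~\ref{sec:Parameters}. Precisely, for Gaussian $Z$ and $\epsilon,\eta,\delta$
below an absolute constant, the least $k$ keeping the distorted fraction at most $\eta$
with probability $1-\delta$ satisfies
\[
c\,k_*(\epsilon,2\eta,\delta)\leq k\leq C\,k_*(\epsilon,\eta/2,\delta)
\qquad\text{for \emph{every} dataset.}
\]
The upper bound, theorem~\ref{thm:Main}, covers all sub-gaussian $Z$. Because
$w(\eta)^2\leq2\log(2/\eta)$, and $\rho\geq R$ for every partition, it removes the factor
$\eta M/R$, the term $\log(N^2/M)$, and the partition itself from~\eqref{eqn:Casey}. Up
to constants, it also contains the Markov and Gordon bounds. The lower bound,
theorem~\ref{thm:Lower}, extends to arbitrary data-oblivious linear maps. As an
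illustration, take a large standard Gaussian sample, with $\eta=1/D$, $\delta=e^{-D}$,
and $\epsilon\leq1/\log D$. The theorems of~\cite{Casey} for i.i.d.\ samples ask for at
least order $\epsilon^{-2}D$ rows, as do the Markov and Gordon bounds, while
example~\ref{eg:Gaussian} shows $O(\epsilon^{-2}\log D)$ rows are enough.

The main difficulty is that the set of distorted pairs depends on $Z$. Distorting a
\emph{prescribed} set, with prescribed signs, is a convex condition on $Z^\top Z$, and
such conditions have sharp probability bounds~\cite{Csiszar84}. Instead of taking a union
bound over sets, we assemble a convex condition one random pair at a time, each pair
raising a relative entropy by a fixed amount. This way of measuring progress comes from
totally corrective boosting~\cite{WLR}. Covering a rare event by convex sets is familiar
in nonlinear large deviations~\cite{CD}, and testing it on a random subset appears
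in~\cite{IK}. The reweighting in $\rho$ is already allowed
by~\cite[lemma~2.0.1]{Casey}, and the remark following that lemma suggests it might help.

Section~\ref{sec:Convex} carries out the convex argument, giving
theorem~\ref{thm:Rate} with $\log(1/\eta)$ in place of $w^2$. Section~\ref{sec:Width}
brings in the width and proves the main theorem. Section~\ref{sec:Lower} has the lower
bounds, and section~\ref{sec:IID} treats i.i.d.\ samples. The appendix states the
classical inequalities we use.

\subsection{Notation}
We write $(x,y)=x^\top y$ and $\wh y=y/\norm{y}_2$. For matrices, $\norm{A}$ is the
operator norm, $\norm{A}_F$ the Frobenius norm, and $\ip AB=\tr(A^\top B)$. The stable
ranks of $A\neq0$ are
\[
r_\infty(A)=\frac{\norm{A}_F^2}{\norm{A}^2}\quad\text{and}\quad
r_4(A)=\frac{\norm{A}_F^4}{\norm{AA^\top}_F^2},\quad\text{with}\quad
1\leq r_\infty(A)\leq r_4(A)\leq\operatorname{rank}A.
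\]
The matrix $Z$ is always as in the first paragraph, and
$K=\inf\{t>0:\E\exp(Z_{11}^2/t^2)\leq2\}$ is the $\psi_2$-norm of its entries. Unit
variance forces $K\geq1$. The vector $g\in\R^D$ is standard Gaussian, and
$w_*(T)=\E\max_{y\in T}\abs{(g,y)}$ for finite nonempty $T$. The letters $c,C$ denote
positive absolute constants that may change between occurrences.

Throughout, $\mu$ is an arbitrary Borel probability measure on $S^{D-1}$, and subsets of
the sphere are Borel. For a dataset $X$, take $\mu$ to be the law of $\wh{x_i-x_j}$ for a
uniformly random pair $i<j$. For $\Sigma\succeq0$, put
$\norm{y}_\Sigma=(y^\top\Sigma y)^{1/2}$ and
\[
\cB_\epsilon(\Sigma)=\big\{y\in S^{D-1}:\big|\norm{y}_\Sigma-1\big|>\epsilon\big\},
\qquad b_\epsilon(\Sigma)=\mu(\cB_\epsilon(\Sigma)).
\]
With $\Sigma_Z=Z^\top Z/k$, the fraction of pairs violating~\eqref{eqn:JL} is
$b_\epsilon(\Sigma_Z)$.

\subsubsection{The Bulk Width and the Bulk Stable Rank}\label{sec:Parameters}
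Let $0<\epsilon,\eta<1$.
\begin{defn}
The \emph{bulk width} is $w(\eta)=\E Q_\eta$, where
\[
Q_\eta=\min\big\{s\geq0:\mu\{y:\abs{(g,y)}>s\}\leq\eta\big\}.
\]
\end{defn}
For a dataset, $Q_\eta$ is an order statistic of the numbers $\abs{(g,\wh{x_i-x_j})}$, so
$w(\eta)$ never exceeds their expected maximum.
\begin{defn}
The \emph{bulk stable ranks} are
\[
\rho(\epsilon,\eta)=\inf_{\mu(S)>\eta}\ \sup_A\
\min\Big\{r_4(A),\frac{r_\infty(A)}{\epsilon}\Big\}
\quad\text{and}\quad
\rho_\infty(\eta)=\inf_{\mu(S)>\eta}\ \sup_A\ r_\infty(A),
\]
where $A$ runs over the nonzero matrices whose columns are multiples of vectors of $S$.
\end{defn}
Let $\cH(S)$ be the closed convex hull of $\{yy^\top:y\in S\}$. The matrices
$P=AA^\top/\norm{A}_F^2$ are dense in $\cH(S)$, so the two suprema equal
\begin{equation}\label{eqn:Hull}
\max_{P\in\cH(S)}\min\Big\{\frac1{\norm{P}_F^2},\frac1{\epsilon\norm{P}}\Big\}
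\quad\text{and}\quad\max_{P\in\cH(S)}\frac1{\norm{P}}.
\end{equation}
Note $\rho(\epsilon,\eta)$ is nonincreasing in $\epsilon$. Following~\cite{Casey}, set
$\wh r=1/\norm{\int yy^\top d\mu}$.

\begin{lem}\label{lem:Basic}
For $0<\eta\leq1/2$,
\[
\tfrac14\leq w(\eta)\leq\sqrt{2\log(2/\eta)}\quad\text{and}\quad
\max(1,\eta\wh r)\leq\rho_\infty(\eta)\leq\rho(\epsilon,\eta)\leq D.
\]
For a dataset, $\rho_\infty(\eta)\geq R$ for every partition in~\eqref{eqn:Casey}, whether
$R$ is computed from the difference vectors or from their unit versions.
\end{lem}
\begin{proof}
If $Q_\eta\leq s$, then $\mu\{\abs{(g,y)}\leq s\}\geq1/2$. This measure has expectation at
most $s$, so $\Prob\{Q_\eta\leq s\}\leq2s$, and integrating gives $w(\eta)\geq1/4$. Next,
$\mu\{\abs{(g,y)}\geq Q_\eta\}\geq\eta$, so for $\lambda>0$, Jensen's inequality gives
\[
\eta e^{\lambda w(\eta)}\leq\E\int e^{\lambda\abs{(g,y)}}d\mu\leq2e^{\lambda^2/2}.
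\]
Take $\lambda=\sqrt{2\log(2/\eta)}$.

Now let $\mu(S)>\eta$. The average of $yy^\top$ over $S$ lies in $\cH(S)$ and has norm at
most $1/(\eta\wh r)$. Together with $1\leq r_\infty\leq r_4\leq D$, this proves the second
chain. For a dataset, $S$ contains the directions of more than a fraction $\eta$ of some
batch, hence of at least $\eta M$ vectors in that batch. Use $\eta M$ of these vectors as
the columns of $A$.
\end{proof}

\section{Controlling the Distorted Fraction}\label{sec:Convex}
Let $f(x)=(x-1-\log x)/2$, a nonnegative strictly convex function. For $\Sigma\succeq0$,
the relative entropy of $N(0,\Sigma)$ with respect to $N(0,\Id)$ is
\[
I(\Sigma)=\tr f(\Sigma)=\tfrac12(\tr\Sigma-D-\log\det\Sigma),
\]
which is infinite when $\Sigma$ is singular. We think of
\[
J(\epsilon,\eta)=\inf\{I(\Sigma):b_\epsilon(\Sigma)>\eta\}
\]
as the cost, per row, of distorting more than a fraction $\eta$ of the distances.

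We need a few elementary bounds. For $\Sigma\succ0$ and unit $y$, Jensen's inequality gives
\begin{equation}\label{eqn:Jensen}
I(\Sigma)\geq y^\top f(\Sigma)y\geq f(\norm{y}_\Sigma^2).
\end{equation}
Power series show $f(s^2)\geq(\log s)^2$ for $s\geq1$, and $f(s^2)\geq(1-s)^2$ for
$0<s\leq1$. Hence
\begin{equation}\label{eqn:Scalar}
f(s^2)\geq\big(1-\min(s,1/s)\big)^2\quad\text{for }s>0.
\end{equation}
Finally, $f(1+x)/x^2=\frac12\int_0^1t(1+tx)^{-1}dt$ is decreasing, $f$ is convex, and
$f(2)>1/7$, so
\begin{equation}\label{eqn:Huber}
f(1+x)\geq\frac{\min(x^2,\abs x)}7\ \ (x>-1),\qquad
f(1+x)\leq\min\Big(\frac{x^2}4,\frac x2\Big)\ \ (x\geq0).
\end{equation}
The cost $J$ turns out to be equivalent to a stable rank.

\begin{lem}\label{lem:Duality}
For $0<\epsilon,\eta<1$,
\[
\frac{\epsilon^2}{28}\rho(\epsilon,\eta)\leq J(\epsilon,\eta)
\leq\frac{9\epsilon^2}4\rho(\epsilon,\eta)
\quad\text{and}\quad
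J(\epsilon,\eta)\geq\frac{\epsilon^2}{(1+\epsilon)^2}\rho_\infty(\eta).
\]
\end{lem}
\begin{proof}
For the lower bounds, let $\Sigma\succ0$, suppose $S=\cB_\epsilon(\Sigma)$ has
$\mu(S)>\eta$, and take any $P\in\cH(S)$. By~\eqref{eqn:Jensen} and~\eqref{eqn:Scalar},
\[
\epsilon^2/(1+\epsilon)^2\leq\ip{f(\Sigma)}P\leq I(\Sigma)\norm P,
\]
which proves the bound with $\rho_\infty$. Next put $H=\Sigma-\Id$ and
$\abs H=(H^2)^{1/2}$. On $S$, we have $y^\top\abs Hy\geq\abs{y^\top Hy}\geq\epsilon$.
Split $\abs H=H_1+H_2$ spectrally, with $H_1$ carrying the eigenvalues at most $1$.
By~\eqref{eqn:Huber}, $\norm{H_1}_F^2+\tr H_2\leq7I(\Sigma)$, so
\[
\epsilon\leq\ip{\abs H}P\leq\sqrt{7I(\Sigma)}\,\norm P_F+7I(\Sigma)\norm P.
\]
One of the last two terms is at least $\epsilon/2$. Thus
$28I(\Sigma)\geq\epsilon^2\min\{\norm P_F^{-2},(\epsilon\norm P)^{-1}\}$, and
we conclude by~\eqref{eqn:Hull}.

For the upper bound, fix $S$ with $\mu(S)>\eta$, and let $r$ be the first maximum
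in~\eqref{eqn:Hull}. The set $\mathcal K=\{H\succeq0:I(\Id+H)\leq9\epsilon^2r/4\}$ is
compact and convex. Given $P\in\cH(S)$ with $\norm P_F^{-2}\leq r$, take
$H=3\epsilon P/\norm P_F^2$. Any other $P\in\cH(S)$ has $(\epsilon\norm P)^{-1}\leq r$,
and we take $H=3\epsilon uu^\top/\norm P$, with $u$ a top unit eigenvector of $P$. In both
cases $\ip HP=3\epsilon$, and $H\in\mathcal K$ by~\eqref{eqn:Huber}. The minimax theorem
now provides a single $H\in\mathcal K$ with $\ip HP\geq3\epsilon$ for all $P\in\cH(S)$.
Since $1+3\epsilon>(1+\epsilon)^2$, we have $S\subset\cB_\epsilon(\Id+H)$, and so
$J(\epsilon,\eta)\leq9\epsilon^2r/4$.
\end{proof}

For a closed convex set $\cC$ of positive semidefinite matrices, let
$I(\cC)=\inf_\cC I$, with $I(\emptyset)=\infty$. The function $I$ is strictly convex with
compact sublevel sets, so a finite infimum is attained at a unique positive definite
matrix. The next lemma is Csisz\'ar's Pythagorean inequality~\cite{Csiszar75}, read along
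one direction.

\begin{lem}\label{lem:Pythagoras}
Suppose $I(\cC)<\infty$, with minimizer $\Sigma_0$. Every $\Sigma\in\cC$ satisfies
\begin{equation}\label{eqn:FirstOrder}
\ip{\Id-\Sigma_0^{-1}}{\Sigma-\Sigma_0}\geq0.
\end{equation}
If also $\Sigma\succ0$, then
$I(\Sigma)\geq I(\Sigma_0)+f(\norm y_\Sigma^2/\norm y_{\Sigma_0}^2)$ for every $y\neq0$.
\end{lem}
\begin{proof}
The left side of~\eqref{eqn:FirstOrder} is twice the derivative of $I$ at $\Sigma_0$ along
the segment toward $\Sigma$, so it is nonnegative. Expanding the definition of $I$,
\[
I(\Sigma)-I(\Sigma_0)=\tfrac12\ip{\Id-\Sigma_0^{-1}}{\Sigma-\Sigma_0}
+I(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}).
\]
Apply~\eqref{eqn:Jensen} to the last term, with the unit vector
$\Sigma_0^{1/2}y/\norm y_{\Sigma_0}$.
\end{proof}

Convex events are easy to bound. The Gaussian half of the following lemma is
classical~\cite{Csiszar84}.

\begin{lem}\label{lem:ConvexEvents}
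Suppose $I(\cC)<\infty$. For Gaussian $Z$, we have
$\Prob\{\Sigma_Z\in\cC\}\leq e^{-kI(\cC)}$. For sub-gaussian $Z$, the matrix
$\Sigma_Z'=(\Id+\Sigma_Z)/2$ satisfies $\Prob\{\Sigma_Z'\in\cC\}\leq2e^{-ckI(\cC)/K^4}$.
\end{lem}
\begin{proof}
In the Gaussian case, let $\Sigma_0$ be the minimizer and $A=\Id-\Sigma_0^{-1}$.
By~\eqref{eqn:FirstOrder}, the event implies $\ip A{\Sigma_Z}\geq\tr\Sigma_0-D$. Now use
Markov's inequality with $\E\exp(\frac k2\ip A{\Sigma_Z})=(\det\Sigma_0)^{k/2}$.

In the sub-gaussian case, intersect $\cC$ with $\{\Sigma\succeq\Id/2\}$. The event is
unchanged, $I(\cC)$ does not decrease, and we may assume the intersection is nonempty. Its
minimizer $\Sigma_0$ has eigenvalues $x_i\geq1/2$. With $A=\Id-\Sigma_0^{-1}$ and
$u=\ip A{\Sigma_0-\Id}=\sum_i(x_i-1)^2/x_i$, we have
\[
\norm A\leq1,\qquad\norm A_F^2\leq2u,\qquad I(\Sigma_0)\leq u/2,
\]
the last because $\log x\geq1-1/x$. The case $u=0$ is trivial. Otherwise,
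by~\eqref{eqn:FirstOrder}, the event implies $k\ip A{\Sigma_Z-\Id}\geq2ku$. The left side
is a centered quadratic form in the $kD$ entries of $Z$, with matrix $\Id_k\otimes A$. By
the Hanson-Wright inequality (A1), the probability is at most $2e^{-cku/K^4}$.
\end{proof}

The event that too many distances are distorted is not convex. Our key lemma shows that it
obeys almost the same bound, at the price of a number of rows that depends on neither $D$
nor $\mu$.

\begin{lem}\label{lem:Key}
Let $0<\epsilon'<\epsilon<1$ and $0<\eta,\zeta<1$, and set
\[
\kappa=\Big(\frac{\epsilon-\epsilon'}{1+\epsilon}\Big)^2,\qquad
k_0=\frac{\log(2/\zeta)}\kappa.
\]
Suppose $\lambda\geq k_0$, and a random matrix $\Sigma\succeq0$ satisfies
$\Prob\{\Sigma\in\cC\}\leq Le^{-\lambda I(\cC)}$ for all closed convex $\cC$ with
$I(\cC)<\infty$. Then
\[
\Prob\{b_\epsilon(\Sigma)>\eta+\zeta\}\leq L\exp\big(-(\lambda-k_0)J(\epsilon',\eta)\big).
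\]
\end{lem}
\begin{proof}
Write $J=J(\epsilon',\eta)$, which is positive and finite by lemma~\ref{lem:Duality}. Draw
$y_1,y_2,\ldots$ from $\mu$ and uniform signs $s_1,s_2,\ldots$, independently of each other
and of $\Sigma$. Let $\E'$ denote expectation over these draws. Define the decreasing
closed convex sets
\[
\cC_t=\big\{\Gamma\succeq0:s_j\big(y_j^\top\Gamma y_j-(1+s_j\epsilon)^2\big)\geq0
\text{ for }1\leq j\leq t\big\}.
\]
Let $I_t=I(\cC_t)$, with minimizer $\Sigma_t$ when $I_t$ is finite, so $I_0=0$. Each $I_t$
is lower semicontinuous in the $y_j$, hence measurable. Let $\tau=\inf\{t:I_t\geq J\}$.
None of these objects depends on $\Sigma$.

Fix a value of $\Sigma$ with $b_\epsilon(\Sigma)>\eta+\zeta$. Let $\ev_t$ be the event that
$\Sigma$ satisfies the first $t$ constraints strictly and $I_j\geq I_{j-1}+\kappa$ for
$1\leq j\leq t$. Whenever the first $t$ constraints are strict, $\cC_t$ contains
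$\Sigma+a\,\Id$ for small $a>0$, so $I_t<\infty$.

Condition on the first $t$ draws, and suppose $\ev_t$ holds and $\tau>t$. Then
$I(\Sigma_t)<J$, so $b_{\epsilon'}(\Sigma_t)\leq\eta$ by the definition of $J$. With
conditional probability at least $\zeta/2$, therefore,
\[
y_{t+1}\in\cB_\epsilon(\Sigma)\setminus\cB_{\epsilon'}(\Sigma_t)
\quad\text{and}\quad s_{t+1}=\operatorname{sign}(\norm{y_{t+1}}_\Sigma-1).
\]
When this happens, $\Sigma$ satisfies the new constraint strictly, so $\Sigma_{t+1}$
exists, and it lies in $\cC_t$. The length of $y_{t+1}$ is within $\epsilon'$ of $1$ under
$\Sigma_t$, but at least $\epsilon$ away from $1$ under $\Sigma_{t+1}$. The ratio of the
smaller length to the larger is then at most
\[
\max\Big\{\frac{1+\epsilon'}{1+\epsilon},\frac{1-\epsilon}{1-\epsilon'}\Big\}=1-\sqrt\kappa.
\]
Lemma~\ref{lem:Pythagoras} and~\eqref{eqn:Scalar} give $I_{t+1}\geq I_t+\kappa$, so
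$\ev_{t+1}$ holds.

It follows that $(2/\zeta)^{t\wedge\tau}\mathbf 1_{\ev_{t\wedge\tau}}$ is a submartingale
starting at $1$. Evaluate it at $m=\lceil J/\kappa\rceil$. On $\ev_{m\wedge\tau}$, we must
have $\tau\leq m$, for otherwise $J>I_m\geq m\kappa$. So on that event,
$\Sigma\in\cC_\tau$, and
\[
\mathcal A=\{\tau\leq m\text{ and }\tau\kappa\leq I_\tau<\infty\}
\]
holds. We have shown, for every value of $\Sigma$,
\[
\mathbf 1\{b_\epsilon(\Sigma)>\eta+\zeta\}
\leq\E'\big[(2/\zeta)^\tau\,\mathbf 1_{\mathcal A}\,\mathbf 1\{\Sigma\in\cC_\tau\}\big].
\]
On the right, only the last indicator involves $\Sigma$. On $\mathcal A$, we have
$(2/\zeta)^\tau=e^{k_0\tau\kappa}\leq e^{k_0I_\tau}$ and $I_\tau\geq J$. Integrating over
$\Sigma$ with Fubini's theorem,
\[
\Prob\{b_\epsilon(\Sigma)>\eta+\zeta\}
\leq L\,\E'\big[\mathbf 1_{\mathcal A}\,e^{-(\lambda-k_0)I_\tau}\big]
\leq Le^{-(\lambda-k_0)J}.\qedhere
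\]
\end{proof}

These lemmas combine into our first theorem.

\begin{thm}\label{thm:Rate}
Let $0<\epsilon,\eta,\zeta,\delta<1$.
\begin{enumerate}
\item[(a)] If $k\geq CK^4\epsilon^{-2}\log(2/\zeta)$, then
\[
\Prob\{b_\epsilon(\Sigma_Z)>\eta+\zeta\}
\leq2\exp\big(-c\,\epsilon^2k\,\rho(\epsilon,\eta)/K^4\big).
\]
\item[(b)] If $Z$ is Gaussian, $0<\epsilon'<\epsilon$, and
$k\geq k_0=(1+\epsilon)^2(\epsilon-\epsilon')^{-2}\log(2/\zeta)$, then
\[
\Prob\{b_\epsilon(\Sigma_Z)>\eta+\zeta\}\leq\exp\big(-(k-k_0)J(\epsilon',\eta)\big).
\]
\item[(c)] If $Z$ is Gaussian, then $\Prob\{b_\epsilon(\Sigma_Z)>\eta+\zeta\}\leq\delta$
provided
\[
k\geq\frac{(1+\epsilon)^2}{\epsilon^2}\left(\big(\log(2/\zeta)\big)^{1/3}
+\Big(\frac{\log(1/\delta)}{\rho_\infty(\eta)}\Big)^{1/3}\right)^3.
\]
\end{enumerate}
\end{thm}
With $\zeta=\eta$, part (a) and lemma~\ref{lem:Basic} already replace~\eqref{eqn:Casey} by
$k\gtrsim\epsilon^{-2}(\log(2/\eta)+\log(1/\delta)/R)$. Remark~\ref{rem:Sharp} shows that
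$J$ is the correct rate in part (b).

\begin{proof}
Part (b) is lemma~\ref{lem:Key} with $L=1$ and $\lambda=k$, as supplied by
lemma~\ref{lem:ConvexEvents}. For (c), call the two cube roots $\alpha$ and $\beta$, and
take $\epsilon'=\epsilon\beta/(\alpha+\beta)$. By lemma~\ref{lem:Duality},
\[
k_0+\frac{\log(1/\delta)}{J(\epsilon',\eta)}
\leq\frac{(1+\epsilon)^2}{\epsilon^2}\big(\alpha(\alpha+\beta)^2+\beta(\alpha+\beta)^2\big)
\leq k.
\]

For (a), we have $\cB_\epsilon(\Sigma_Z)\subset\cB_{\epsilon/4}(\Sigma_Z')$, because
\[
\tfrac12\big(1+(1+\epsilon)^2\big)\geq(1+\epsilon/4)^2\quad\text{and}\quad
\tfrac12\big(1+(1-\epsilon)^2\big)\leq1-\epsilon/2\leq(1-\epsilon/4)^2.
\]
Apply lemma~\ref{lem:Key} to $\Sigma_Z'$ with tolerances $\epsilon/4$ and $\epsilon/8$,
with $L=2$, and with $\lambda=ck/K^4$. Here
$k_0\leq100\epsilon^{-2}\log(2/\zeta)\leq\lambda/2$, while lemma~\ref{lem:Duality} gives
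$J(\epsilon/8,\eta)\geq c\epsilon^2\rho(\epsilon,\eta)$.
\end{proof}

\section{Passing to the Bulk Width}\label{sec:Width}
The term $\log(2/\zeta)$ is wasteful for some datasets: collinear points need no
dependence on the fraction at all. The tools that detect such savings concern maxima, while
we need quantiles. Testing on a random batch converts one into the other. Random sets
below are assumed jointly measurable.

\begin{lem}\label{lem:Transfer}
Let $0<\eta\leq1/2$ and $0<\theta\leq1$. Let $\cB,\cB'$ be random subsets of $S^{D-1}$,
with $\Prob\{\mu(\cB)\leq\eta\}\geq1/2$. Suppose that for all finite nonempty
$T\subset S^{D-1}$,
\[
\Prob\{T\cap\cB=\emptyset\}\geq e^{-9/\theta}\quad\text{implies}\quad
\Prob\{T\cap\cB'\neq\emptyset\}\leq\beta.
\]
Then $\Prob\{\mu(\cB')>(1+\theta)\eta\}\leq2\beta$.
\end{lem}
\begin{proof}
Let $n=\lceil3/(\theta\eta)\rceil$ and $q=(1-\eta)^n/4$, so
$\log(1/q)\leq\log4+2\eta n\leq9/\theta$. Call an $n$-tuple of unit vectors \emph{good} if
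it misses $\cB$ with probability at least $q$. Averaged over $\mu^{\otimes n}$, the
probability of missing $\cB$ is at least $(1-\eta)^n/2=2q$. The good tuples therefore have
measure at least $q$.

Whenever $\mu(\cB')>(1+\theta)\eta$, the tuples missing $\cB'$ have measure at most
\[
(1-\eta-\theta\eta)^n\leq(1-\eta)^n(1-\theta\eta)^n\leq4e^{-3}q\leq q/2,
\]
so at least half of the good tuples, by measure, meet $\cB'$. Each good tuple meets $\cB'$
with probability at most $\beta$, and Fubini's theorem finishes the proof.
\end{proof}

The first application is a bulk version of Gordon's theorem.

\begin{lem}\label{lem:BulkGordon}
Let $0<\epsilon<1$, $0<\eta\leq1/2$, and $0<\theta\leq1$. If
$k\geq CK^4\epsilon^{-2}(w(\eta)^2+1/\theta)$, then
\[
\Prob\{b_\epsilon(\Sigma_Z)>(1+\theta)\eta\}\leq4\exp(-c\epsilon^2k/K^4).
\]
\end{lem}
\begin{proof}
Take $\cB=\{y:\abs{(g,y)}>2w(\eta)\}$ and $\cB'=\cB_\epsilon(\Sigma_Z)$. Markov's
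inequality for $Q_\eta$ gives $\Prob\{\mu(\cB)\leq\eta\}\geq1/2$. If $T$ misses $\cB$ with
probability at least $e^{-9/\theta}$, Gaussian concentration (A2) forces
$w_*(T)\leq2w(\eta)+\sqrt{18/\theta}$. The matrix deviation inequality (A3), with
$u=c\epsilon\sqrt k/K^2$, then shows $T$ meets $\cB'$ with probability at most
$2e^{-u^2}$. Apply lemma~\ref{lem:Transfer}.
\end{proof}

Theorem~\ref{thm:Rate} gains from a large stable rank, and lemma~\ref{lem:BulkGordon} gains
from a small width. We never need both gains at once.

\begin{lem}\label{lem:Dichotomy}
If $0<\eta\leq1/2$ and $\rho(\epsilon,\eta)>16$, then $\log(2/\eta)\leq Cw(\eta)^2$.
\end{lem}
\begin{proof}
Since $w(\eta)\geq1/4$, we may assume $\eta\leq1/64$. For a unit vector $u$, let
$S_u=\{y:\abs{(u,y)}\geq1/2\}$. Every $P\in\cH(S_u)$ has
$\norm P_F\geq u^\top Pu\geq1/4$, so the hypothesis forces $\mu(S_u)\leq\eta$.

Let $T$ consist of $m=\lfloor\eta^{-1/2}/2\rfloor\geq4$ independent draws from $\mu$. With
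probability at least $1-m^2\eta/2\geq7/8$, their pairwise inner products are below $1/2$,
so their pairwise distances exceed $1$. With $\cB$ as in the previous proof, $T$ misses
$\cB$ with probability at least $(1-m\eta)/2\geq15/32$ over $T$ and $g$. Both events hold
with probability more than $1/4$. Hence some fixed $1$-separated set $T$ of size $m$ misses
$\cB$ with probability at least $1/4$. By Sudakov's inequality (A4) and (A2),
\[
c\sqrt{\log m}\leq w_*(T)\leq2w(\eta)+\sqrt{2\log4}\leq9w(\eta).
\]
Finally, $m^2\geq4m\geq\eta^{-1/2}$, so $\log(2/\eta)\leq5\log m$.
\end{proof}

We arrive at the main theorem.

\begin{thm}\label{thm:Main}
Let $0<\epsilon<1$, $0<\eta,\delta\leq1/2$, and $0<\theta\leq1$. Let $Z$ be a $k\times D$
matrix with i.i.d.\ zero-mean unit-variance entries of $\psi_2$-norm $K$. For every $\mu$,
we have $b_\epsilon(\Sigma_Z)\leq(1+\theta)\eta$ with probability at least $1-\delta$,
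provided
\[
k\geq\frac{CK^4}{\epsilon^2}
\left(w(\eta)^2+\frac1\theta+\frac{\log(1/\delta)}{\rho(\epsilon,\eta)}\right).
\]
In particular, for any set of $N$ points and $k\geq CK^4k_*(\epsilon,\eta,\delta)$, with
probability at least $1-\delta$, at least $(1-2\eta)\binom N2$ pairs
satisfy~\eqref{eqn:JL}.
\end{thm}
The width accounts for a typical draw of $Z$, and the stable rank sets the price of higher
confidence. The sizes $N$ and $D$ enter only through these two parameters.

\begin{proof}
If $\rho(\epsilon,\eta)\leq16$, use lemma~\ref{lem:BulkGordon}. Otherwise,
lemma~\ref{lem:Dichotomy} gives $\log(2/(\theta\eta))\leq Cw(\eta)^2+1/\theta$, so
theorem~\ref{thm:Rate}(a) applies with $\zeta=\theta\eta$. In both cases, the failure
probability is at most $4\exp(-c\epsilon^2k\rho(\epsilon,\eta)/K^4)$. As $\rho\geq1$, this
is at most $\delta$ when $C$ is large. For the last statement, take $\theta=1$ and use
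$w(\eta)\geq1/4$.
\end{proof}

\begin{eg}
Let $X=\{e_1,\ldots,e_D\}$, with $16/(D-1)<\eta\leq1/2$. Here
$\int yy^\top d\mu=(\Id-\mathbf 1\mathbf 1^\top/D)/(D-1)$, so $\rho\geq\eta(D-1)>16$, and
$w(\eta)^2\asymp\log(2/\eta)$ by lemmas~\ref{lem:Basic} and~\ref{lem:Dichotomy}. Let $S$
hold the directions of the edges touching the first $j=\lfloor\eta D\rfloor+1$ vertices.
Then $\mu(S)\geq j/D>\eta$. The first $j$ diagonal entries of any $P\in\cH(S)$ sum to at
least $1/2$, so $\norm P_F^2\geq1/(4j)$ and $\rho\leq4j$. Thus
\[
k_*\asymp\frac1{\epsilon^2}\Big(\log(2/\eta)+\frac{\log(1/\delta)}{\eta D}\Big).
\]
Up to constants, this recovers the simplex bound of~\cite[section~3]{Casey} without
decomposing the complete graph. The next section shows it has the optimal order.
\end{eg}

\section{Matching Lower Bounds}\label{sec:Lower}
In this section, $G$ is a $k\times D$ standard Gaussian matrix, $\Lambda$ is any fixed
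$k\times k$ matrix, and $\Phi=\Lambda G$. The choice $\Lambda=k^{-1/2}\Id$ is the Gaussian
case of~\eqref{eqn:JL}. Allowing every $\Lambda$ will let us treat all oblivious maps
afterward. We start with a converse to Gordon's theorem for a fixed batch.

\begin{lem}\label{lem:ConverseGordon}
Let $0<\epsilon\leq c$. If a finite nonempty $T\subset S^{D-1}$ misses
$\cB_\epsilon(\Phi^\top\Phi)$ with probability at least $e^{-9}$, then
$w_*(T)\leq C\epsilon\sqrt k$.
\end{lem}
\begin{proof}
The variable $\max_{y\in T}\big|\norm{\Lambda Gy}_2^2-1\big|$ is the $\ell_\infty$-norm of
a quadratic polynomial in $G$. It is at most $3\epsilon$ with probability at least
$e^{-9}$. By the Carbery-Wright inequality (A6), its mean $\Delta$ is at most $C\epsilon$,
and we may assume $\Delta\leq1/8$.

Let $G'$ be an independent copy of $G$, and put $v_y=\Lambda^\top\Lambda G'y$. The matrices
$G_\pm=(G\pm G')/\sqrt2$ are standard Gaussian, and
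\[
\norm{\Lambda G_+y}_2^2-\norm{\Lambda G_-y}_2^2=2(Gy,v_y),\quad\text{so}\quad
\E\max_{y\in T}\abs{(Gy,v_y)}\leq\Delta.
\]
By Markov's inequality and (A3), each of the following fails with probability at most $1/4$
over $G'$, so we can fix a $G'$ satisfying all three:
\[
\E_G\max_T\abs{(Gy,v_y)}\leq4\Delta,\quad
\min_T\norm{\Lambda G'y}_2^2\geq\tfrac12,\quad
\max_T\norm{G'y}_2\leq C(\sqrt k+w_*(T)).
\]
Because $(v_y,G'y)=\norm{\Lambda G'y}_2^2$, we get
$\norm{v_y}_2\geq c/(\sqrt k+w_*(T))$. The standard Gaussian variables
$\omega_y=(Gy,\wh{v_y})$ therefore satisfy
\[
\E\max_T\abs{\omega_y}\leq C\epsilon\big(\sqrt k+w_*(T)\big).
\]

Their covariances are $(y,y')(\wh{v_y},\wh{v_{y'}})$, so
\[
\E(\omega_y-\omega_{y'})^2\geq2-2\abs{(y,y')}=\min_\pm\norm{y\pm y'}_2^2.
\]
The centered process $\abs{(g,y)}-\sqrt{2/\pi}$ has increments bounded by
$\min_\pm\abs{(g,y\pm y')}$. Talagrand's comparison theorem (A5) now gives
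\[
w_*(T)\leq\sqrt{2/\pi}+C\,\E\max_T\omega_y\leq C\,\E\max_T\abs{\omega_y}
\leq C\epsilon\big(\sqrt k+w_*(T)\big).
\]
For small $\epsilon$, the last $w_*(T)$ can be absorbed on the left.
\end{proof}

For the stable rank, we use the standard change of measure. Let $\Sigma\succ0$, and suppose
a set of matrices has probability $p$ under the law of $G$ and $p'$ under the law of
$G\Sigma^{1/2}$. The relative entropy of the second law with respect to the first is
$kI(\Sigma)$, so the data processing inequality gives
\begin{equation}\label{eqn:Tilt}
kI(\Sigma)\geq p'\log\frac{p'}p+(1-p')\log\frac{1-p'}{1-p}\geq p'\log(1/p)-\log2.
\end{equation}

\begin{thm}\label{thm:Lower}
Let $0<\epsilon\leq c$ and $0<\eta,\delta\leq1/16$. For every $\mu$ and every $\Lambda$,
\[
\Prob\{b_\epsilon(\Phi^\top\Phi)>\eta\}\leq\delta\quad\text{implies}\quad
k\geq c\,k_*(\epsilon,2\eta,\delta).
\]
\end{thm}
Theorem~\ref{thm:Main} is thus optimal for each individual dataset, up to constants in $k$
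and $\eta$. A lower bound cannot hold for every sub-gaussian distribution separately, as
sign matrices preserve distances along a coordinate axis exactly.

\begin{proof}
By rotation invariance, every unit vector $v$ satisfies
\begin{equation}\label{eqn:OneVector}
\Prob\big\{\big|\norm{\Phi v}_2-1\big|>\epsilon\big\}
=\E\,b_\epsilon(\Phi^\top\Phi)\leq\eta+\delta\leq1/8.
\end{equation}

We first bound the width. Let $W=C\epsilon\sqrt k$ be the bound in
lemma~\ref{lem:ConverseGordon}. For $s\geq0$, apply lemma~\ref{lem:Transfer} with
$\theta=1$, $\cB=\cB_\epsilon(\Phi^\top\Phi)$, and $\cB'=\{y:\abs{(g,y)}>W+s\}$. By
lemma~\ref{lem:ConverseGordon} and (A2), we may take $\beta=e^{-s^2/2}$. Therefore
$\Prob\{Q_{2\eta}>W+s\}\leq2e^{-s^2/2}$, and $w(2\eta)\leq W+\sqrt{2\pi}$.
By~\eqref{eqn:OneVector}, lemma~\ref{lem:ConverseGordon} also applies to a single point,
giving $\sqrt{2/\pi}\leq W$. Hence $w(2\eta)^2\leq C\epsilon^2k$.

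For the other term, take any $\Sigma\succ0$ for which $S=\cB_{3\epsilon}(\Sigma)$ has
$\mu(S)>2\eta$. We have $\norm{\Phi\Sigma^{1/2}y}_2=\norm y_\Sigma\norm{\Phi v}_2$, with
$v=\wh{\Sigma^{1/2}y}$. For $\epsilon<1/3$,
\[
(1+3\epsilon)(1-\epsilon)\geq1+\epsilon\quad\text{and}\quad
(1-3\epsilon)(1+\epsilon)\leq1-\epsilon.
\]
So by~\eqref{eqn:OneVector}, the map $\Phi\Sigma^{1/2}$ distorts each $y\in S$ beyond
$\epsilon$ with probability at least $7/8$. By Markov's inequality, with probability at
least $3/4$ it distorts at least half of $S$, a set of measure more than $\eta$.
Equation~\eqref{eqn:Tilt} gives
\[
kI(\Sigma)\geq\tfrac34\log(1/\delta)-\log2\geq\tfrac12\log(1/\delta).
\]
Take the infimum over $\Sigma$, and use
$J(3\epsilon,2\eta)\leq21\epsilon^2\rho(\epsilon,2\eta)$ from lemma~\ref{lem:Duality}.
\end{proof}

\begin{rem}\label{rem:Sharp}
Suppose $\Sigma\succ0$ and $b_\epsilon(\Sigma)>\eta$. As $k\to\infty$, we have
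$\Sigma^{1/2}\Sigma_G\Sigma^{1/2}\to\Sigma$ in probability, and $b_\epsilon$ is lower
semicontinuous by Fatou's lemma. So~\eqref{eqn:Tilt} applies with $p'\to1$, giving
\[
\Prob\{b_\epsilon(\Sigma_G)>\eta\}\geq\exp\big(-(1+o(1))kJ(\epsilon,\eta)\big).
\]
Theorem~\ref{thm:Rate}(b) has this same rate, leading constant included, up to arbitrarily
small changes in $\epsilon$ and $\eta$.
\end{rem}

No other distribution of matrices does better if it must work however the data is placed in
space. The random rotation used below goes back to the single-vector lower bound of Kane,
Meka, and Nelson~\cite{KMN}.

\begin{cor}\label{cor:Oblivious}
Let $0<\epsilon\leq c$, $0<\eta,\delta\leq1/32$, and $k<c\,k_*(\epsilon,2\eta,\delta)$. If
$D'$ is large enough in terms of $k,D,\delta$, then for every random $k\times D'$ matrix
$A$, there is a linear isometry $U:\R^D\to\R^{D'}$ with
\[
\Prob\{b_\epsilon(U^\top A^\top AU)>\eta\}>\delta.
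\]
\end{cor}
\begin{proof}
Suppose not. Draw $U$ uniformly. By averaging, some fixed $A$ fails with probability at
most $\delta$ over $U$. Write $A=\sqrt{D'}\Lambda V$, with $\Lambda$ of size $k\times k$
and $V$ having $k$ orthonormal rows. Then $VU$ is distributed as a $k\times D$ corner of a
Haar orthogonal matrix. By (A7), for large $D'$, the law of $\sqrt{D'}VU$ is within
$\delta$ of that of $G$ in total variation. So $\Lambda G$ fails with probability at most
$2\delta$. Since $\log(1/(2\delta))\geq\frac45\log(1/\delta)$, this contradicts
theorem~\ref{thm:Lower} when $c$ is small.
\end{proof}

\section{Consequences for i.i.d.\ Samples}\label{sec:IID}
Let $x_1,\ldots,x_N$ be independent copies of a nonconstant random vector $\xi\in\R^D$,
drawn independently of $Z$. No moments are assumed. We now take $\mu$ to be the law of
$\wh{\xi-\xi'}$ given $\xi\neq\xi'$, with $\xi'$ an independent copy. Then $w$, $\rho$,
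$\wh r$, and $k_*$ depend only on the distribution of $\xi$.

\begin{thm}\label{thm:IID}
Let $N\geq2$, $0<\epsilon<1$, and $0<\eta,\delta\leq1/2$. With probability at least
$1-2\delta$ over $Z$ and the sample, the fraction of pairs violating~\eqref{eqn:JL} is at
most $2\eta+2\log(1/\delta)/\lfloor N/2\rfloor$, provided
$k\geq CK^4k_*(\epsilon,\eta,\delta)$. In particular, it suffices that
\[
k\geq\frac{CK^4}{\epsilon^2}
\left(\log(2/\eta)+\frac{\log(1/\delta)}{\max(1,\eta\wh r)}\right).
\]
\end{thm}
Compared with~\cite[theorem~4.1.5]{Casey}, where $\zeta$ is the extra fraction lost to
sampling, even the second bound removes a factor $\log(D/\zeta)$ from the first term and
the dependence on $N$ from the second. The sample size needed for a given $\zeta$ also
drops, from order $\zeta^{-1}\wh r\log(N/\delta)$ to order $\zeta^{-1}\log(1/\delta)$.

\begin{proof}
By theorem~\ref{thm:Main} with $\theta=1/2$, we have $b_\epsilon(\Sigma_Z)\leq3\eta/2$ with
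probability at least $1-\delta$. Fix such a $Z$. Coincident points always
satisfy~\eqref{eqn:JL}, so each pair violates it with probability $p\leq3\eta/2$.

We use Hoeffding's argument for $U$-statistics~\cite{Hoeffding}. Let
$m=\lfloor N/2\rfloor$. The violating fraction $F$ is the average, over all matchings of
$m$ disjoint pairs, of the violating fraction within the matching. Within one matching, the
number of violations is binomial. By convexity,
\[
\E e^{mF/2}\leq\exp\big(mp(\sqrt e-1)\big)\leq e^{m\eta},
\]
and Markov's inequality gives $\Prob\{F>2\eta+2\log(1/\delta)/m\}\leq\delta$. The last
claim follows from lemma~\ref{lem:Basic}.
\end{proof}

The bulk stable rank can be much larger than $\eta\wh r$, and both $r_4$ and $r_\infty$ are
needed in its definition.

\begin{eg}\label{eg:Gaussian}
Let $\xi$ be standard Gaussian, so $\mu$ is uniform on the sphere and $\wh r=D$. Suppose
$\eta\leq1/2$ and $\ell=\log(1/\eta)\leq D$. We claim
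\[
w(\eta)^2\asymp\ell\quad\text{and}\quad
\rho(\epsilon,\eta)\asymp\min\Big\{D,\ \frac{D^2}{\ell^2},\ \frac D{\epsilon\ell}\Big\}.
\]
By the standard estimates for spherical caps, the upper $\eta$-quantile of $\abs{y_1}$ is
$q\asymp\sqrt{\ell/D}$. Rotation invariance gives $Q_\eta=q\norm g_2$, proving the first
claim. The set $S=\{\abs{y_1}>q/2\}$ has measure more than $\eta$. Every $P\in\cH(S)$
satisfies $\norm P_F\geq\norm P\geq q^2/4$ and $\norm P_F^2\geq1/D$, which gives the upper
bound on $\rho$.

Conversely, let $\mu(S)>\eta$, let $P$ be the average of $yy^\top$ over $S$, and let $A$ be
symmetric with $\norm A_F=1$. Apply Jensen's inequality on $S$, and then to the radial part
of $g$:
\[
\eta\,e^{\ip A{DP-\Id}/4}\leq\int e^{(Dy^\top Ay-\tr A)/4}d\mu
\leq\E e^{(g^\top Ag-\tr A)/4}\leq e^{1/8}.
\]
The last step uses $-\frac12\log(1-2x)-x\leq2x^2$ for $\abs x\leq1/4$. Hence
$\norm{DP-\Id}_F\leq4\ell+1/2\leq5\ell$. As $\tr P=1$, we get
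$\norm P_F^2\leq1/D+25\ell^2/D^2$ and $\norm P\leq(1+5\ell)/D$, proving the lower bound.

In particular, when $\ell\leq\min(\sqrt D,1/\epsilon)$,
\[
k_*\asymp\frac1{\epsilon^2}\Big(\log(1/\eta)+\frac{\log(1/\delta)}D\Big).
\]
For this distribution, the denominator $\eta D$ of~\cite[section~4]{Casey} improves to $D$.
\end{eg}

\section{Appendix}
We record the published results used above. In (A2)--(A5), $T$ is a finite nonempty subset
of $S^{D-1}$.
\begin{enumerate}
\item[(A1)] \emph{Hanson-Wright inequality}~\cite{RV}. If $z$ has independent zero-mean
coordinates of $\psi_2$-norm at most $K$, then for $B\neq0$ and $t\geq0$,
\[
\Prob\{\abs{z^\top Bz-\E z^\top Bz}\geq t\}
\leq2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\norm B_F^2},\frac t{K^2\norm B}\Big\}\Big).
\]
\item[(A2)] \emph{Gaussian concentration}~\cite[theorem~5.8]{BLM}. For $s\geq0$ and either
sign,
\[
\Prob\big\{\pm\big(\max_T\abs{(g,y)}-w_*(T)\big)\geq s\big\}\leq e^{-s^2/2}.
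\]
\item[(A3)] \emph{Matrix deviation inequality}~\cite{LMPV},
\cite[section~9.1]{Vershynin}. For $u\geq0$, with probability at least $1-2e^{-u^2}$,
\[
\max_T\big|\norm{Zy}_2-\sqrt k\big|\leq CK^2(w_*(T)+u).
\]
\item[(A4)] \emph{Sudakov's inequality}~\cite[section~7.4]{Vershynin}. If the points of $T$
are at pairwise distance at least $1$, then $w_*(T)\geq c\sqrt{\log\abs T}$.
\item[(A5)] \emph{Talagrand's comparison theorem}~\cite[section~8.6]{Vershynin}. If
$(\chi_y)$ is a centered process, $(\omega_y)$ is a centered Gaussian process, and
$\norm{\chi_y-\chi_{y'}}_{\psi_2}\leq L\norm{\omega_y-\omega_{y'}}_{L^2}$ for $y,y'\in T$,
then $\E\max_T\chi_y\leq CL\,\E\max_T\omega_y$.
\item[(A6)] \emph{Carbery-Wright inequality}~\cite[theorem~8]{CW}. If $p\neq0$ is a
polynomial of degree at most $2$ in finitely many independent standard Gaussian variables,
with values in a Banach space, then for $s>0$,
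\[
\Prob\{\norm p\leq s\}\leq C\big(s/\E\norm p\big)^{1/2}.
\]
\item[(A7)] \emph{Corners of orthogonal matrices}~\cite{DEL}. For fixed $k$ and $D$, the
$k\times D$ corner of a Haar orthogonal $D'\times D'$ matrix, multiplied by $\sqrt{D'}$,
converges in total variation to a standard Gaussian matrix as $D'\to\infty$.
\end{enumerate}

\renewcommand\refname{Literature Cited}
\end{document}
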